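# A Sign-Based Observer for Visual–Inertial Odometry using Corrupted or Incomplete Optical Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a monocular visual–inertial observer that reads one sign from each feature, namely the side of a predicted epipolar plane toward which the feature moves. The observer has fixed dimension, works on sampled frames, and needs neither feature tracks nor depths. We assume a known speed bound, a range-free excitation condition, and a sufficiently small tuning parameter. With exact inertial measurements, the velocity, gravity, and reduced-attitude errors converge exponentially, in mean and almost surely, from every initial estimate. This holds even if each flow vector is chosen by an adversary with conditional probability up to a known $p_c<1/2$ and is exact otherwise. No estimator tolerates $p_c=1/2$. The observer also converges when only normal flow is measured, provided that the edge orientations have a density bounded above and below. The mean error is then $O(t^{-1}\log t)$ under the same corruption. It is $O(t^{-1/3}\log t)$ under median-zero noise, given two-sided bounds on the noise density and the ranges. Both exponents are optimal for the velocity.

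## 1 Introduction

A camera and an inertial measurement unit (IMU) allow a vehicle to estimate its motion without external positioning. This problem, visual–inertial odometry (VIO), is usually solved by filtering [2] or windowed optimization [3]. Nonlinear observers such as [4] add guarantees that cover large initial errors.

Optical flow removes the need for landmark states. The observer in [5] is driven by a velocity direction computed from the flow. Abi et al. [6] use the depth-free constraints directly in a six-dimensional Riccati observer, and give a local extension to IMU biases. The closest result is Theorem 1 of Bouazza, Berkane, and Hamel [1]. For a fixed set of static points, exact continuous measurements, and persistent excitation, it gives global exponential stability of the velocity–gravity error and almost-global convergence of the reduced attitude.

These guarantees require every flow vector to be correct and complete. A mismatch, however, can return an arbitrary vector. Such errors are usually handled by a consensus search [7] outside the stability analysis. Moreover, an edge reveals only the flow component normal to it. If the depth is unknown, this component gives no equation for the velocity, so the outputs of [1, 6] cannot be formed. Its sign is known to constrain the direction of motion [8, 9], and normal flow has been fused with an IMU using a stereo camera [10]. We know of no global convergence theorem for a depth-free monocular VIO observer with noisy or corrupted normal flow.

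We extend the convergence conclusion of [1] to both situations. There are three contributions.

1. We construct a globally convergent observer that needs only an unreliable sign from each feature, with a new feature set allowed in every frame (Theorem 1).
2. For an exact IMU and otherwise exact flows, we obtain exponential convergence when each flow is adversarially corrupted with probability at most $p_c<1/2$. This threshold is sharp (Corollary 1 and Proposition 2).
3. For an exact IMU and sufficiently varied edge orientations, we obtain convergence from normal flow alone. The velocity rates are optimal up to a logarithm in the two error models of Section 5.

Unlike [1], these results need a known speed bound and a tuning adapted to the excitation and to the sensor model. The transient bound also involves a scale variable of the observer. Section 5.2 shows that the uniform stability estimate of [1] is incompatible with convergence under random corruption.

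Several ingredients are borrowed. Evaluating a regressor at the estimate is classical in bearings-only tracking [11]. The analysis of one stage adapts the regret bound of [12] and iterate averaging [13]. The scale update is related to zooming quantizers [14] and to backtracking in noisy search [15]. The corruption model is that of [16]. Sign updates with shrinking steps or sampling bands have been studied under this model for static parameters [17, 18], and the exponent $1/3$ is familiar from maximum-score estimation [19]. In our problem the velocity error drifts at an unknown rate, the regressors depend on the estimate, and excitation holds only over time.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $u^\times w=u\times w$. For a unit vector $b$, $\pi_b:=I_3-bb^\top$. We set $\operatorname{sgn}0=0$. The indicator of an event $\mathcal A$ is $\mathbf 1_{\mathcal A}$.

## 2 VIO problem formulation

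The attitude $R\in\mathbb{SO}(3)$, position $p$, and velocity $v$ obey

$$\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra,\qquad g=g_0e_3. \tag{1}$$

The IMU returns measurements $\omega^m,a^m$ of $\omega,a$. The camera is calibrated and synchronized, and its frame is the body frame. Position and yaw are unobservable [1], so we estimate $v_{\mathcal B}:=R^\top v$, $g_{\mathcal B}:=R^\top g$, and the reduced attitude $R^\top e_3$.

### 2.1 Navigation state in the gyroscope frame

Let $\dot Q=Q(\omega^m)^\times$ with $Q(0)\in\mathbb{SO}(3)$, and set $\bar v:=Qv_{\mathcal B}$ and $\bar g:=Qg_{\mathcal B}$. Then

$$\dot{\bar v}=\bar g+Qa^m+\delta_v,\qquad \dot{\bar g}=\delta_g, \tag{2}$$

where

$$\delta_v:=Q\big((\omega^m-\omega)\times v_{\mathcal B}+a-a^m\big),\qquad \delta_g:=Q\big((\omega^m-\omega)\times g_{\mathcal B}\big).$$

For an exact IMU, both terms vanish and $QR^\top$ is constant. We take the frame period as the unit of time, so images arrive at $t=k=0,1,\dots$

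**Assumption 1.** The signals $\omega,a,\omega^m,a^m$ are locally integrable. The speed satisfies $\|v\|\le v_M$ for a known $v_M>0$, and $\|\delta_v\|,\|\delta_g\|\le\eta$ for some $\eta\ge0$. Frame $k$ contains $n_k\ge0$ stationary points, with known unit bearings $b_{k,i}$ and unknown ranges $\rho_{k,i}>0$.

No relation is assumed between the points of different frames. We omit the index $k$ when the frame is fixed, and an average over an empty frame is zero.

### 2.2 Per-feature sign constraints

The rotationally compensated flow of a stationary point is

$$s_i:=\dot b_i+\omega\times b_i=-\pi_{b_i}v_{\mathcal B}/\rho_i. \tag{3}$$

Let $q_i:=Qb_i$. For a trial velocity $w$ with $\|w\|\le v_M$ and error $e:=\bar v-w$, define

$$z_i:=\frac{\bar v^\top(w\times q_i)}{v_M}=\frac{e^\top(w\times q_i)}{v_M}=\frac{e^\top(\bar v\times q_i)}{v_M}. \tag{4}$$

The equalities hold because a triple product with a repeated vector vanishes. Since $w\times q_i$ is orthogonal to $q_i$, equation (3) gives

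$$(w\times q_i)^\top Qs_i=-v_Mz_i/\rho_i. \tag{5}$$

Thus one flow component determines $\operatorname{sgn}z_i$, whatever the range. By the second expression in (4), this sign tells the observer which way to move along the known vector $w\times q_i$. By the third, the resulting progress is governed by the true motion, even when $w$ is far from $\bar v$.

### 2.3 Unreliable sign reports

At frame $k$, the observer gives the image front end a trial velocity $w$ and a resolution $\zeta>0$. It receives a report $\sigma_i\in\{-1,0,1\}$ for each feature, where zero means no answer.

Let $(\mathcal F_k)$ be a filtration describing the information fixed before the flows of frame $k$ are read. It includes the motion and IMU signals up to time $k$, all earlier reports, and the bearings of frame $k$.

**Assumption 2.** There are a constant $\zeta_*\ge0$, known functions $0<\alpha\le\beta\le1$ on $(0,\infty)$, and unknown $\mathcal F_k$-measurable weights $c_{k,i}\in[-1,1]$ with the following properties. For every $\mathcal F_k$-measurable request $(w,\zeta)$ with $\zeta\ge\zeta_*$,

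$$z_i\,\mathbb E[\sigma_i\mid\mathcal F_k]\ge\alpha(\zeta)\big(c_{k,i}|z_i|-\zeta\big),\qquad \mathbb E\big[|\sigma_i|\mid\mathcal F_k\big]\le\beta(\zeta). \tag{6}$$

The function $J:=\beta/\alpha^2$ is nonincreasing and satisfies $J(\zeta/2)\le8J(\zeta)$.

Here $\alpha$ measures the advantage of correct over incorrect reports, and $\beta$ bounds the response rate. Negative weights allow features that are systematically misleading. No independence is required across features or frames. Section 5 verifies the assumption for three measurement models.

## 3 Observer design

The observer runs in stages. Stage $j$ starts at a frame $t_j$, with $t_0=0$, and has a scale $r_j>0$ that serves as a guess of the error size. Fix a tuning parameter $\varepsilon\in(0,1/8]$ and a scale floor $r_*\ge0$. A stage of scale $r$ uses the resolution, step, and length

$$\zeta:=\varepsilon^2r,\qquad \lambda:=\frac{\varepsilon^2r\,\alpha(\zeta)}{\beta(\zeta)},\qquad T=T(r):=\left\lceil\frac{J(\zeta)}{\varepsilon^3}\right\rceil, \tag{7}$$

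and $t_{j+1}:=t_j+T(r_j)$. During the stage, the estimates of $\bar v$ and $\bar g$ follow the IMU:

$$\dot{\hat v}=\hat g+Qa^m,\qquad \dot{\hat g}=0. \tag{8}$$

The visual corrections accumulate in a separate vector $D_k$. Count time from the start of the stage, set $D_0=0$, and let $\Pi$ be the projection onto the ball of radius $v_M$ about the origin. At frame $k=0,\dots,T-1$, compute

$$w_k:=\Pi\big(\hat v(k)+D_k\big),\qquad \bar D_k:=w_k-\hat v(k). \tag{9}$$

If $\|\bar D_k\|>r$, the stage is *rejected*, and this frame and the remaining ones are ignored. Otherwise, request reports for $(w_k,\zeta)$ and set

$$y_k:=\frac1{n_kv_M}\sum_{i=1}^{n_k}\sigma_{k,i}\,w_k\times q_{k,i},\qquad D_{k+1}:=\bar D_k+\lambda y_k. \tag{10}$$

A stage that is never rejected is *accepted*. At time $T$, before the next frame is read, one of two resets is applied.

- After a rejected stage, keep $\hat v,\hat g$ and set $r^+:=16r$.
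- After an accepted stage, let $L_0+kL_1$ be the least-squares affine fit to $\bar D_0,\dots,\bar D_{T-1}$, and set

$$\hat v^+:=\hat v+L_0+TL_1,\qquad \hat g^+:=\hat g+L_1,\qquad r^+:=\max\{r/2,r_*\}. \tag{11}$$

The fit needs only the running sums $\sum\bar D_k$ and $\sum k\bar D_k$. The observer dimension is therefore independent of the stage length and of the number of features. The rejection test limits the damage that false reports can cause in one stage, and it detects a scale that has become too small.

The outputs are $\hat v_{\mathcal B}:=Q^\top\hat v$, $\hat g_{\mathcal B}:=Q^\top\hat g$, and $\hat R:=R_cQ$. The rotation $R_c$ satisfies $R_c\hat g=\|\hat g\|e_3$. At each reset it is changed by a rotation of smallest angle that restores this relation.

## 4 Closed-loop analysis

We first estimate the effect of one stage, and then combine the error and the scale in a Lyapunov function. Define

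$$x_v:=\bar v-\hat v,\qquad x_g:=\bar g-\hat g,\qquad x:=(x_v,x_g).$$

These errors have the same norms as the body-frame errors. Values at reset times are taken after the reset.

### 4.1 Excitation and the velocity–gravity error over one stage

**Definition 1.** For $\xi\in\mathbb R^3$, let

$$F_k(\xi):=\frac1{n_kv_M}\sum_{i=1}^{n_k}c_{k,i}\,\big|\xi^\top(\bar v(k)\times q_{k,i})\big|.$$

The motion is *persistently exciting* if there are a constant integer $m\ge1$ and a constant $\mu>0$ such that, almost surely,

$$\frac1m\sum_{l=k}^{k+m-1}F_l(\xi)\ge\mu\|\xi\|\qquad\text{for all }k\text{ and }\xi. \tag{12}$$

Each $F_k$ is $1$-Lipschitz and vanishes at zero, so $\mu\le1$.

To compare (12) with [1], take unit weights, $n$ tracked points, an exact IMU, and $Q=R$. The condition in [1] is persistent excitation of

$$N=\sum_i(v\times q_i)(v\times q_i)^\top/\rho_i^2.$$

If $\rho_i\ge\rho_->0$, then every unit vector $\xi$ satisfies

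$$\xi^\top N\xi\le\frac{v_M}{\rho_-^2}\sum_i|\xi^\top(v\times q_i)|.$$

The condition of [1] thus implies the integral version of (12). If $\dot v$ and the compensated flows are bounded, the integrand is uniformly Lipschitz in time, and (12) follows for a sufficiently high frame rate. Condition (12) itself contains no ranges. It can hold while the observed points become arbitrarily distant and $N\to0$.

We require the floor to dominate the sensor errors:

$$\varepsilon^2r_*\ge\zeta_*,\qquad \eta\,T(r)^2\le\varepsilon r\quad\text{for all positive }r\ge r_*. \tag{13}$$

If $\eta=\zeta_*=0$, one may take $r_*=0$. The error at the start of stage $j$ is measured by

$$\mathcal E_j:=\|x_v(t_j)\|+T(r_j)\|x_g(t_j)\|.$$

**Proposition 1.** *Let Assumptions 1 and 2 and conditions (12) and (13) hold, with $m^2\varepsilon\le1/8$. Consider a stage of scale $r\ge r_*$ and initial error $\mathcal E$. Let $\mathcal A$ be the event that it is accepted, and let $\mathcal E^+$ be the initial error of the next stage. Then $\|x\|\le2\mathcal E+4\varepsilon r$ throughout the stage, and $\mathcal E^+\le2\mathcal E+4\varepsilon r$ after a rejection. Conditionally on the start of the stage,*

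$$\mathbb P(\mathcal A^c)\le36\,\mathcal E/r+136\,m^2\varepsilon, \tag{14}$$

$$\mathbb E\big[\mathbf 1_{\mathcal A}(\mathcal E^+)^2\big]\le C_1\frac{\varepsilon}{\mu}\big(\mathcal E^2+r^2\big), \tag{15}$$

*where $C_1$ is an absolute constant.*

*Proof.* Count time from the start of the stage and condition on that instant. Write $\alpha,\beta$ for their values at $\zeta=\varepsilon^2r$. Since $\alpha\le\beta\le1$, (7) gives

$$\lambda\le\varepsilon^2r,\qquad \lambda\beta/\alpha=\varepsilon^2r,\qquad r/\varepsilon\le\lambda\alpha T\le2r/\varepsilon,\qquad T\ge2. \tag{16}$$

*Step 1: propagation.* Let $\theta_k:=x_v(k)$ for $0\le k<T$, and let $\theta_T:=x_v(T^-)$. By (2), (8), and (13),

$$\theta_k=x_v(0)+kx_g(0)+\phi_k,\qquad \|\phi_k\|\le\eta T+\tfrac12\eta T^2\le2\varepsilon r, \tag{17}$$

and $T\|x_g(t)-x_g(0)\|\le\varepsilon r$ before the reset. Put $\bar{\mathcal E}:=\mathcal E+2\varepsilon r$. The same integration gives

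$$\|x_v(t)\|\le\bar{\mathcal E},\qquad T\|x_g(t)\|\le\bar{\mathcal E},\qquad \sum_{k<T}\|\theta_{k+1}-\theta_k\|\le\bar{\mathcal E}. \tag{18}$$

Since $T(16r)\le T(r)$, the two pathwise claims follow.

*Step 2: an energy inequality.* Let $\tau$ be the frame at which the stage is rejected, with $\tau=T$ on $\mathcal A$. Unless stated otherwise, sums in Steps 2–4 run over $0\le k<\tau$.

We have $\|y_k\|\le1$, so $\|D_k\|\le r+\lambda\le2r$ for $k\le\tau$. Define

$$e_k:=\bar v(k)-w_k=\theta_k-\bar D_k,\qquad d_k:=\bar D_k-D_k.$$

Because $\bar v(k)$ lies in the ball onto which $\Pi$ projects,

$$\|e_k\|^2+\|d_k\|^2\le\|\theta_k-D_k\|^2. \tag{19}$$

For $k<\tau$ we also have $\theta_k-D_{k+1}=e_k-\lambda y_k$. Hence

$$2\lambda e_k^\top y_k+\|d_k\|^2\le\|\theta_k-D_k\|^2-\|\theta_k-D_{k+1}\|^2+\lambda^2\|y_k\|^2.$$

By summation by parts, the differences of squares add up to

$$2\theta_\tau^\top D_\tau-2\sum(\theta_{k+1}-\theta_k)^\top D_{k+1}-\|D_\tau\|^2.$$

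Using (18), we obtain

$$\sum\big(2\lambda e_k^\top y_k+\|d_k\|^2\big)+\|D_\tau\|^2\le8r\bar{\mathcal E}+\lambda^2\sum\|y_k\|^2. \tag{20}$$

The rejection test is what makes this bound linear in the initial error.

*Step 3: excitation.* For $k+1<\tau$,

$$e_{k+1}-e_k=\theta_{k+1}-\theta_k-\lambda y_k-d_{k+1}.$$

The total variation of $(e_k)_{k<\tau}$ is therefore at most $\bar{\mathcal E}+\lambda\sum\|y_k\|+\sum\|d_k\|$.

Divide these indices into blocks of length $m$ and a remainder of fewer than $m$ indices. Let $B$ be a complete block, and let $\Lambda_B$ be the variation of $e_k$ within it. For each $l\in B$, condition (12) and the Lipschitz property give

$$m\mu\|e_l\|\le\sum_{k\in B}F_k(e_l)\le\sum_{k\in B}F_k(e_k)+m\Lambda_B.$$

Average over $l\in B$ and add over the blocks. On the remainder, use $\mu\|e_k\|-F_k(e_k)\le2\|e_k\|\le2(\bar{\mathcal E}+r)$. This yields

$$\mu\sum\|e_k\|\le\sum F_k(e_k)+m\Big(3\bar{\mathcal E}+2r+\lambda\sum\|y_k\|+\sum\|d_k\|\Big). \tag{21}$$

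*Step 4: expectations.* The event $\{k<\tau\}$ is decided before the reports of frame $k$ are read. By (4) and (10), $e_k^\top y_k$ is the average of $\sigma_{k,i}z_{k,i}$ over the features. Hence (6) gives

$$\mathbb E\sum e_k^\top y_k\ge\alpha\,\mathbb E\sum F_k(e_k)-\alpha T\varepsilon^2r,\qquad \mathbb E\sum\|y_k\|^2\le\mathbb E\sum\|y_k\|\le\beta T.$$

Combine these inequalities with (20) and (21), and use $2\lambda\alpha m\|d_k\|-\|d_k\|^2\le(\lambda\alpha m)^2$. We find

$$\begin{aligned}\mathbb E\Big[2\lambda\alpha\mu\sum\|e_k\|+\|D_\tau\|^2\Big]\le{}&8r\bar{\mathcal E}+\lambda^2\beta T+2\lambda\alpha T\varepsilon^2r\\&+2\lambda\alpha m\big(3\bar{\mathcal E}+2r+\lambda\beta T\big)+(\lambda\alpha m)^2T.\end{aligned}$$

By (16) and $6m\varepsilon^2\le1$, the last four terms are at most $2\varepsilon r^2$, $4\varepsilon r^2$, $r\bar{\mathcal E}+8m\varepsilon r^2$, and $2m^2\varepsilon r^2$, respectively. Therefore

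$$\mathbb E\Big[2\lambda\alpha\mu\sum\|e_k\|+\|D_\tau\|^2\Big]\le9r\bar{\mathcal E}+16m^2\varepsilon r^2\le9r\mathcal E+34m^2\varepsilon r^2. \tag{22}$$

*Step 5: rejection.* On $\mathcal A^c$, inequality (19) at $k=\tau$ gives

$$r<\|\bar D_\tau\|\le\|\theta_\tau\|+\|e_\tau\|\le2\bar{\mathcal E}+\|D_\tau\|.$$

If $\bar{\mathcal E}\le r/4$, rejection forces $\|D_\tau\|>r/2$. Markov's inequality and (22) then give (14). If $\bar{\mathcal E}>r/4$, the right side of (14) exceeds one.

*Step 6: acceptance.* On $\mathcal A$, let $\bar e:=T^{-1}\sum_{k<T}\|e_k\|$. Equations (16) and (22) give $\mathbb E[\mathbf 1_{\mathcal A}\bar e]\le5(\varepsilon/\mu)(\mathcal E+r)$. Since $\bar e\le\bar{\mathcal E}+r\le2(\mathcal E+r)$ on $\mathcal A$,

$$\mathbb E[\mathbf 1_{\mathcal A}\bar e^2]\le10(\varepsilon/\mu)(\mathcal E+r)^2. \tag{23}$$

Consider any vectors $f_0,\dots,f_{T-1}$ with mean norm $\bar f$. Their least-squares slope is

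$$\frac{12}{T(T^2-1)}\sum_{k<T}\Big(k-\frac{T-1}2\Big)f_k,$$

which has norm at most $6\bar f/(T+1)$. The fitted value at $k=T$ thus has norm at most $4\bar f$.

The fit is linear in the data and reproduces affine sequences. By (17),

$$\bar D_k=x_v(0)+kx_g(0)+(\phi_k-e_k).$$

Applying the preceding bounds to $f_k=\phi_k-e_k$ shows that the reset (11) leaves

$$\|x_v^+\|+T\|x_g^+\|\le10(\bar e+2\varepsilon r)+3\varepsilon r.$$

Since $T(r^+)\le T(r/2)\le8T$, we have $\mathcal E^+\le8(10\bar e+23\varepsilon r)$. Together with (23) and $\mu\le1$, this proves (15). ∎

A stage is thus unlikely to be rejected when the error is much smaller than the scale. Whatever the initial error, it is also unlikely to be accepted without making the error small relative to $\mathcal E+r$.

### 4.2 Global convergence and reduced attitude

Define

$$V_j:=r_j+K\mathcal E_j^2/r_j,\qquad K:=16\cdot576^2. \tag{24}$$

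The first term penalizes a scale that is too large, and the second a scale that is too small. The numerical constants have not been optimized.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let Assumptions 1 and 2 and conditions (12) and (13) hold, with $\varepsilon\le c_0\mu/m^2$. For every initial estimate and every positive $r_0\ge r_*$, the observer is forward complete and*

$$\|x(t)\|\le V_j\quad(t_j\le t<t_{j+1}),\qquad \mathbb EV_j\le(3/4)^jV_0+4r_*. \tag{25}$$

*The reduced attitude satisfies $\|\hat R^\top e_3-R^\top e_3\|\le2\|x\|/g_0$ at all times. Moreover:*

*(i) If $J$ is constant, then $T$ is constant and*

$$\mathbb E\|x(t)\|\le(3/4)^{\lfloor t/T\rfloor}V_0+4r_*. \tag{26}$$

*If also $r_*=0$, then $x$ converges to zero exponentially, almost surely.*

*(ii) If $r_*=0$ and $J(\zeta)\le C_J(1+\zeta^{-\vartheta})$ for some $\vartheta\ge1$, then $x\to0$ almost surely, and*

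$$\mathbb E\sup_{s\ge t}\|x(s)\|\le C\,t^{-1/\vartheta}\log t\qquad(t\ge2). \tag{27}$$

*Here $C$ depends only on $C_J,\vartheta,\varepsilon,r_0$, and a bound on $\|x(0)\|$.*

*Proof.* Each stage lasts at least one frame, (8) has no finite escape time, and the resets are finite. The observer is therefore forward complete. By Proposition 1, during stage $j$,

$$\|x\|\le2\mathcal E_j+r_j/2\le r_j+2\mathcal E_j^2/r_j\le V_j.$$

Fix a stage, drop its index, and set $\chi:=\mathcal E/r$, so that $V=r(1+K\chi^2)$. After a rejection, $r^+=16r$ and $(\mathcal E^+)^2\le8\mathcal E^2+32\varepsilon^2r^2$, so

$$V^+\le r\big(16+K\chi^2/2+2K\varepsilon^2\big).$$

After an acceptance, $r/2\le r^+\le r/2+r_*$, so

$$V^+\le r/2+r_*+2K(\mathcal E^+)^2/r.$$

Inequalities (14) and (15) now give

$$\frac{\mathbb E[V^+\mid\mathcal F_{t_j}]-r_*}{r}\le\frac12+576\chi+\frac K2\chi^2+2176m^2\varepsilon+2K\varepsilon^2+2KC_1\frac\varepsilon\mu(1+\chi^2).$$

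Young's inequality gives $576\chi\le(1+K\chi^2)/8$. The first three terms thus add up to at most $\frac58(1+K\chi^2)$. For a sufficiently small absolute constant $c_0$, the others add up to at most $\frac18(1+K\chi^2)$. Hence

$$\mathbb E[V_{j+1}\mid\mathcal F_{t_j}]\le\tfrac34V_j+r_*, \tag{28}$$

which proves (25).

If $\hat g\ne0$, the reduced-attitude error equals $\big\|\hat g/\|\hat g\|-\bar g/g_0\big\|$, which is at most $2\|x_g\|/g_0$. If $\hat g=0$, the claimed bound is at least $2$ and holds trivially.

In case (i), $t_j=jT$, so (26) follows from (25). If $r_*=0$, the sum $\sum_j(5/4)^jV_j$ has finite expectation. Hence $V_j=O((4/5)^j)$ almost surely.

In case (ii), the stage times are random. We have $\chi^+\le(\chi+2\varepsilon)/8$ after a rejection and $\chi^+=2\mathcal E^+/r$ after an acceptance. By (15), for small $c_0$,

$$\mathbb E[\chi_{j+1}^2\mid\mathcal F_{t_j}]\le\chi_j^2/2+1.$$

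Thus $\mathbb E\chi_j^2\le\chi_0^2+2$ for all $j$. For $i\le j$, (28) then gives

$$\mathbb E[V_j/r_i]\le(3/4)^{j-i}\,\mathbb E[1+K\chi_i^2]\le C(3/4)^{j-i},$$

where $C$ may change from line to line. Since $\vartheta\ge1$,

$$t_{j+1}^{1/\vartheta}\le\sum_{i\le j}T(r_i)^{1/\vartheta}\le C\sum_{i\le j}(1+1/r_i).$$

The sequence $(j+1)\mathbb EV_j$ is bounded, so these two estimates imply $\mathbb E[t_{j+1}^{1/\vartheta}V_j]\le C$ for all $j$. Consequently,

$$\mathbb E\sup_{s\ge t}\|x(s)\|\le\sum_j\mathbb E\big[V_j\mathbf 1_{\{t_{j+1}>t\}}\big]\le\sum_j\min\big\{Ct^{-1/\vartheta},(3/4)^jV_0\big\}.$$

Splitting the sum at $j=\lceil\log t/(\vartheta\log(4/3))\rceil$ proves (27). The supremum is nonincreasing in $t$ and its mean tends to zero, so it tends to zero almost surely. ∎

There is no exceptional set of initial estimates. The resets allow this, since the topological obstruction concerns continuous attitude dynamics.

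When $r_*=0$, condition (13) forces $\eta=0$, and $\sum_jV_j$ is almost surely finite. The changes of $R_c$ then have summable angles. For an exact IMU, $R\hat R^\top$ therefore converges to a constant yaw rotation. In case (i), $x_v$ is also integrable, so integrating $\hat v$ recovers the path in the gyroscope frame up to an asymptotically constant translation.

## 5 Measurement models and performance limits

### 5.1 Corrupted flow and normal flow

We consider three models. The bounds that appear in them are known to the designer.

**Model A (corrupted flow vectors).** Each feature supplies a compensated flow $s_i^m$. Conditionally on $\mathcal F_k$, it satisfies $\rho_i\|s_i^m-s_i\|\le\eta_s$ with probability at least $1-p_c$. Otherwise it is arbitrary, and it may depend on the true state and on the observer state. The report is

$$\sigma_i:=-\operatorname{sgn}\big((w\times q_i)^\top Qs_i^m\big). \tag{29}$$

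In the other two models the IMU is exact. Each feature supplies a unit edge normal $u_i\perp b_i$ and a scalar measurement $o_i$ of $u_i^\top s_i$. Conditionally on $\mathcal F_k$, the orientation of $u_i$ in the tangent plane, taken modulo $\pi$, has a density with values in $[f_-,f_+]\subset(0,\infty)$. The range may depend on this orientation.

**Model B (corrupted normal flow).** Conditionally on $\mathcal F_k$ and $u_i$, we have $o_i=u_i^\top s_i$ with probability at least $1-p_c$. Otherwise $o_i$ is arbitrary.

**Model C (noisy normal flow).** The ranges lie in $[\rho_-,\rho_+]\subset(0,\infty)$, and $o_i=u_i^\top s_i+\nu_i$. Conditionally on $\mathcal F_k,u_i,\rho_i$, the noise $\nu_i$ has median zero and a density $\varphi$. On $[-v_M/\rho_-,v_M/\rho_-]$, this density takes values in $[\varphi_-,\varphi_+]\subset(0,\infty)$. No moment of the noise needs to exist.

In Models B and C, the front end uses an edge only if its normal is close to the direction queried in (29). Let $h:=h_0\min\{1,\zeta\}$ for a small constant $h_0\in(0,1]$. If $w\times q_i=0$, report zero. Otherwise, change the sign of the pair $(u_i,o_i)$ if necessary so that $(w\times q_i)^\top Qu_i\ge0$, and report

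$$\sigma_i:=\begin{cases}-\operatorname{sgn}o_i,&\text{if the angle between }Qu_i\text{ and }w\times q_i\text{ is at most }h,\\0,&\text{otherwise.}\end{cases} \tag{30}$$

**Corollary 1.** *Let Assumption 1 hold, let (12) hold with unit weights, and let $\varepsilon\le c_0\mu/m^2$. With the choices of $\alpha,\beta,h_0,r_*$ given in the proof, the following statements hold for every initial estimate.*

*(a) In Model A with $p_c<1/2$,*

$$\mathbb E\|x(t)\|\le(3/4)^{\lfloor t/T\rfloor}V_0+C(\eta+\eta_s),\qquad T=\big\lceil\varepsilon^{-3}(1-2p_c)^{-2}\big\rceil,$$

*where $C$ depends only on $\varepsilon$ and $p_c$. If $\eta=\eta_s=0$, convergence to zero is almost surely exponential.*

*(b) In Model B with $p_c<1/2$, $x\to0$ almost surely and $\mathbb E\|x(t)\|=O(t^{-1}\log t)$.*

*(c) In Model C, $x\to0$ almost surely and $\mathbb E\|x(t)\|=O(t^{-1/3}\log t)$.*

*The reduced-attitude error satisfies the same bounds, multiplied by $2/g_0$.*

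*Proof.* We verify Assumption 2 with unit weights. The feature index is omitted, and expectations are conditional on $\mathcal F_k$.

(a) Take $\alpha=1-2p_c$ and $\beta=1$. By (5) and $\|w\times q\|\le v_M$, an uncorrupted report equals $\operatorname{sgn}z$ whenever $|z|>\eta_s$. In that case $z\,\mathbb E\sigma\ge\alpha|z|$. If $|z|\le\eta_s$, then

$$z\,\mathbb E\sigma\ge-\eta_s\ge\alpha(|z|-2\eta_s/\alpha).$$

Thus (6) holds with $\zeta_*=2\eta_s/\alpha$. Apply Theorem 1(i) with $r_*=\max\{\zeta_*/\varepsilon^2,\eta T^2/\varepsilon\}$.

For (b) and (c), take $\zeta_*=r_*=0$ and $\beta=2f_+h$. If $w\times q=0$, then $z=\sigma=0$ and (6) holds. Otherwise, the angle test in (30) succeeds with probability between $2f_-h$ and $2f_+h$. Set

$$\psi:=\bar v^\top Qu,\qquad z^*:=v_Mz/\|w\times q\|,\qquad \ell:=hv_M.$$

Then $u^\top s=-\psi/\rho$. The number $z^*$ has the sign of $z$, and $|z^*|\ge|z|$. When the angle test succeeds, $|\psi-z^*|\le\ell$, and hence

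$$z\psi\ge|z|(|z|-\ell). \tag{31}$$

(b) Take $\alpha=2f_-(1-2p_c)h$. If $|z|>\ell$, then (31) shows that an uncorrupted edge passing the test reports the correct sign, so $z\,\mathbb E\sigma\ge\alpha|z|$. If $|z|\le\ell$, then $z\,\mathbb E\sigma\ge-\beta\ell$. Thus (6) holds provided that $(1+\beta/\alpha)\ell\le\zeta$.

The ratio $\beta/\alpha$ is constant. A small $h_0$ therefore ensures this inequality and $\beta\le1$ for every $\zeta$. Since $J$ is proportional to $h^{-1}$, Theorem 1(ii) applies with $\vartheta=1$.

(c) Given $\rho$ and an orientation that passes the test, the report has mean

$$2\int_0^{\psi/\rho}\varphi(\nu)\,d\nu=\kappa\psi,\qquad \kappa_-:=\frac{2\varphi_-}{\rho_+}\le\kappa\le\frac{2\varphi_+}{\rho_-}=:\kappa_+.$$

Take $\alpha=2f_-\kappa_-h\ell$. By (31), $z\,\mathbb E\sigma\ge\alpha(|z|-\ell)$ if $|z|\ge\ell$, and $z\,\mathbb E\sigma\ge-2f_+\kappa_+h\ell^2$ otherwise. Thus (6) holds provided that

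$$\Big(1+\frac{f_+\kappa_+}{f_-\kappa_-}\Big)\ell\le\zeta.$$

A small $h_0$ ensures this inequality and $\alpha\le\beta\le1$. Now $J$ is proportional to $h^{-3}$, so $J(\zeta/2)\le8J(\zeta)$, and Theorem 1(ii) applies with $\vartheta=3$. ∎

The ideal measurements of [1], read at the frame times, are the case $p_c=\eta=\eta_s=0$ of part (a). Parts (a) and (b) need no range bounds and no feature that remains reliable over time. They apply even with one feature per frame.

Theorem 1 also covers features that are certain to be wrong, such as points on moving objects. Use (29) with $\alpha=\beta=1$, and assign weight $1$ to exact flows and $-1$ to arbitrary ones. Then (6) holds with $\zeta_*=0$. For an exact IMU, exponential convergence follows whenever (12) holds with these signed weights. The observer does not need to know the weights, and entire frames may be false.

### 5.2 Lower bounds

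Fix a deterministic motion and a bearing sequence with $n_k\le n$, an exact IMU, and $Q=R$. Suppose that $\|v\|\le v_M/2$, that $\|v(k)\times q_{k,i}\|\ge v_m>0$, and that (12) holds with unit weights and constant $2\mu$. An example is uniform circular motion, sampled $m\ge3$ times per revolution, with one point on the axis and outside the plane of the circle.

For $\Delta>0$, define a second motion with the same attitude and with velocity $v':=v+\Delta(1,0,0)^\top$. Give it the same bearings, which Assumption 1 permits because the points may change between frames. The two motions have identical IMU signals. For small $\Delta$, both satisfy Assumption 1 and (12) with constants $v_M,m,\mu$.

Below, an estimator is any measurable function of all measurements up to time $t$. It need not be recursive or restricted to signs.

**Proposition 2.** *In each case below, the ranges and measurement errors for the two motions can be chosen so that every estimator has, for one of the motions, a velocity error of at least $\Delta/2$ at time $t\ge1$ with probability at least $1/4$.*

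*(a) Model A with $p_c=1/2$ and $\eta_s=0$, for a fixed small $\Delta$.*

*(b) Model B with $p_c=0$ and uniform orientations, for $\Delta=c/t$.*

*(c) Model C with $\rho_-<\rho_+$, uniform orientations, and Gaussian noise of fixed variance $\varsigma^2>0$, for $\Delta=ct^{-1/3}$.*

*The constant $c>0$ does not depend on $t$ or on the estimator.*

*Proof.* We use the two-point method [20]. The body-frame velocities differ by $\Delta$, so no estimate is at distance less than $\Delta/2$ from both. It suffices to make the total variation distance between the two data laws at most $1/2$. All random choices below are independent across the at most $n(t+1)$ measurements.

(a) Use unit ranges. For each feature, toss a fair coin and return the flow of the first or the second motion accordingly. This rule satisfies Model A for both motions, and the data laws coincide.

For (b) and (c), let $\psi:=v^\top Ru$ and $\psi':=v'^\top Ru$, so that $|\psi-\psi'|\le\Delta$. Since $\psi$ is $\|v\times q\|$ times the cosine of a uniform angle,

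$$\mathbb P(|\psi|\le d)\le d/v_m\qquad(d>0). \tag{32}$$

(b) Use the range $1$ for the first motion. For the second, use $\psi'/\psi>0$ if $|\psi|>\Delta$, and $1$ otherwise. The normal flows agree whenever $|\psi|>\Delta$. By (32), the two data sets differ with probability at most $n(t+1)\Delta/v_m$. This is at most $1/2$ for small $c$.

(c) Choose $\rho_0\in(\rho_-,\rho_+)$ and $M>1$ with $\rho_0(1\pm1/M)\in[\rho_-,\rho_+]$. Use the range $\rho_0$ for the first motion. For the second, use $\rho_0\psi'/\psi$ if $|\psi|>M\Delta$, and $\rho_0$ otherwise.

The noise-free normal flows agree when $|\psi|>M\Delta$ and differ by at most $\Delta/\rho_0$ otherwise. By (32), the Kullback–Leibler divergence between the data laws is at most

$$n(t+1)\,\frac{M\Delta}{v_m}\,\frac{\Delta^2}{2\rho_0^2\varsigma^2}.$$

This is at most $1/2$ for small $c$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, completes the proof. ∎

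The constants in Corollary 1 are uniform over motions and scenes with the same parameters and bounded initial error. Its corruption threshold in Model A is therefore sharp, and its velocity rates in Models B and C are minimax optimal up to the factor $\log t$.

The same pair of motions explains the role of the scale in (26). Suppose that an observer satisfies the uniform estimate of [1],

$$\|x(t)\|\le Ce^{-\gamma(t-s)}\|x(s)\|,\qquad \gamma>0,$$

on every interval of exact data from either motion, whatever the earlier data. Let the first motion be the true one. Replace each flow, independently with probability $p_c>0$, by the flow of the second. Arbitrarily long runs of fully replaced frames then occur infinitely often, almost surely.

If the estimate converged, its distance from the second motion would be at most $2\Delta$ at the start of every late run. At the end of a sufficiently long run, that distance would be below $\Delta/2$. The true error would then exceed $\Delta/2$ infinitely often, a contradiction. Such an observer therefore fails to converge for every $p_c>0$.

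## 6 Conclusions

The global convergence established in [1] for exact, complete, tracked flow can be obtained from one unreliable sign per feature, given a known speed bound, persistent excitation, and suitable tuning. With an exact IMU and exact uncorrupted flows, convergence remains exponential for every corruption probability below one half. Under the orientation, noise, and range conditions of Section 5, normal flow alone gives the optimal velocity exponents $1$ and $1/3$.

The constants in the proof are conservative, and no numerical evaluation is reported here. IMU biases enter only as bounded errors. Their estimation from signs, tuning without prior bounds, and removal of the logarithmic factor are left open.
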